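# Minimax Accuracy of the Unbiased $C_p$ Criterion for ANOVA Model with a Tree Order Restriction

Claude

*Autonomous unpublished manuscript*

**ABSTRACT**

This paper concerns the normal ANOVA model with unknown variance and a tree ordering $\theta_1\le\theta_j$ $(j=2,\dots,k)$. Inatsu (2016) proved that his criterion $\mathrm{TO}C_p$ is the best unbiased estimator of the prediction risk. We ask how far biased estimators can reduce its maximum mean squared error over the ordered model. Let $\delta$ be the expected number of treatments pooled with the control when all means are equal. With at least five residual degrees of freedom, an explicit estimator reduces this error by a factor of at least $1+8/\delta$. Suppose further that the treatment sample sizes are at least two and have bounded ratios. We prove that $\mathrm{TO}C_p$ is then asymptotically minimax among all estimators if and only if $\delta\to\infty$. If $\delta\to\infty$ and the control receives a vanishing fraction of the observations, the minimax error is $(12+o(1))\delta$. For balanced designs this is $(24+o(1))\log k$. In this regime, equal means are not least favorable.

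*Key Words*: Tree ordering, $C_p$, Risk estimation, Minimax lower bound, Sparse mixture, ANOVA.

## 1. Introduction

When several treatments are compared with a control, it is often reasonable to assume that no treatment mean lies below the control mean. This restriction is the tree ordering (Robertson *et al.*, 1988). Its maximum likelihood estimator (MLE) behaves unusually when there are many treatments. Lee (1988) and Chaudhuri and Perlman (2005) studied the resulting error in the control mean, and Bandyopadhyay and Chaudhuri (2012) studied the variance estimator.

The restriction also makes the $C_p$ criterion of Mallows (1973) biased. Inatsu (2016, 2017) removed the bias with a penalty that counts the distinct fitted means; see also Meyer and Woodroofe (2000). He proved that the resulting criterion, $\mathrm{TO}C_p$, is the uniformly minimum-variance unbiased estimator of the prediction risk. Davies *et al.* (2006) had proved the analogous result for linear regression.

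These theorems give no comparison with biased estimators, and they do not give the size of the variance. Bellec and Zhang (2021) obtained general upper bounds for the variance of unbiased risk estimates. The closest lower bound known to us is that of Zhang (2005). He showed that Robbins' unbiased estimators of sums $\sum_j u(X_j,\theta_j)$ are efficient when the $\theta_j$ are drawn from a fixed, unknown distribution. The risk under a tree ordering is not such a sum. Moreover, unless the control is very large, it is governed by a vanishing fraction of the observations.

In this paper, we compare $\mathrm{TO}C_p$ with all estimators of the risk, by maximum mean squared error over the ordered model. For replicated treatments of comparable sizes, we find exactly which sequences of designs make it asymptotically minimax. When the control also has a vanishing share of the sample, we find the minimax error with its sharp constant. The lower bound uses a small cluster of treatments hidden under the tail of a large one. This construction is related to the undetectable sparse mixtures of Ingster (1997) and Donoho and Jin (2004).

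Section 2 sets up the problem. Section 3 improves $\mathrm{TO}C_p$ for a fixed design, and Section 4 gives the limits of any such improvement. Section 5 contains examples and Section 6 concludes. The longer proofs are in the Appendices.

## 2. ANOVA model and estimation of its risk

### 2.1. Model and criterion

Let $X_{ji}\sim N(\theta_j,\sigma^2)$ be independent, where $1\le j\le k$, $1\le i\le n_j$ and $k\ge2$. The parameters satisfy $\sigma^2>0$ and

$$\boldsymbol\theta\in\Theta=\{\boldsymbol\theta\in\mathbb R^k\mid \theta_1\le\theta_2,\dots,\theta_1\le\theta_k\}.$$

Put $N=n_1+\dots+n_k$ and $\nu=N-k$. We always assume:

**(C1)** $\nu\ge5$.

We fit this model, with no groups merged in advance. Let $\hat{\boldsymbol\theta}$ be the MLE, $\bar X_j$ the group means, and $S\sim\sigma^2\chi^2_\nu$ the within-group sum of squares. The prediction risk is

$$R=N+\sigma^{-2}\,\mathrm E\Big[\sum_{j=1}^k n_j(\hat\theta_j-\theta_j)^2\Big].$$

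Define

$$T=\sum_{j=1}^k n_j(\bar X_j-\hat\theta_j)^2,\qquad K=\#\{j\ge2\mid\hat\theta_j=\hat\theta_1\}.$$

In this notation, Theorem 4.1 of Inatsu (2016) reads

$$\mathrm{TO}C_p=N+k+(\nu-2)\frac TS-2K,\qquad R=\mathrm E[\mathrm{TO}C_p]=N+k+\mathrm E\Big[\frac T{\sigma^2}-2K\Big].\tag{2.1}$$

We compare the two quantities

$$V=\sup_{\boldsymbol\theta\in\Theta,\ \sigma>0}\mathrm{Var}[\mathrm{TO}C_p],\qquad M=\inf_{\hat R}\sup_{\boldsymbol\theta\in\Theta,\ \sigma>0}\mathrm E[(\hat R-R)^2],$$

where $\hat R$ ranges over all estimators. Clearly $M\le V$.

Let $\delta$ be the value of $\mathrm E[K]$ when $\theta_1=\dots=\theta_k$. It depends only on the design $(k,n_1,\dots,n_k)$.

### 2.2. Notation and lemma

A sum without limits runs over $j=2,\dots,k$. Put

$$\bar n=\frac{\sum n_j}{k-1},\qquad w_j=\frac{n_j}{\bar n},\qquad a_j=\sqrt{w_j},\qquad w=w_1.$$

Thus $w$ is the size of the control relative to an average treatment. Let $Y_j=-\sqrt{\bar n}\,\bar X_j$ and $\mu_j=-\sqrt{\bar n}\,\theta_j$. Then $Y_j\sim N(\mu_j,\sigma^2/w_j)$, and the restriction becomes $\mu_j\le\mu_1$.

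If the control is fitted by $x$, the best fit of treatment $j$ is $\min(Y_j,x)$. Let $\hat b$ be the minimizer of

$$\hat H(x)=w(x-Y_1)^2+\sum w_j(Y_j-x)_+^2 .$$

Then, almost surely, $T=\hat H(\hat b)$ and $K=\#\{j\ge2\mid Y_j>\hat b\}$.

The criterion is invariant under changes of location and scale. Since $S$ is independent of $\boldsymbol Y$, for $\sigma=1$ we have

$$\mathrm{Var}[\mathrm{TO}C_p]=\mathrm{Var}[T-2K]+\frac{2\,\mathrm E[T^2]}{\nu-4}.\tag{2.2}$$

We write $\|\cdot\|_m$ for the $L^m$ norm.

**Lemma 2.1.** Let $\boldsymbol\theta\in\Theta$ and $\sigma=1$.

(1) $N+k-\delta\le R\le N+k$.

(2) $\|T\|_4+\|K\|_4\le C(1+\delta)$ for an absolute constant $C$. In particular, $V<\infty$.

(3) If all means are equal, then $\mathrm E[T]=\delta$ and $\mathrm{Var}[\mathrm{TO}C_p]\ge2\delta$.

Appendix 1 contains the proof.

## 3. Improvement for a fixed design

By Lemma 2.1, the risk lies in a known interval. We can therefore apply the usual linear shrinkage for a bounded parameter. Put $\alpha=\delta/(\delta+8)$ and

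$$\tilde R=\alpha\,\mathrm{TO}C_p+(1-\alpha)(N+k-\delta/2).$$

The variance of $\tilde R$ is at most $\alpha^2V$. Since $V\ge2\delta$, its squared bias is at most

$$(1-\alpha)^2\delta^2/4=2\delta\,\alpha(1-\alpha)\le\alpha(1-\alpha)V.$$

Adding the two bounds gives the following result.

**Theorem 3.1.** For every design satisfying (C1),

$$M\le\sup_{\boldsymbol\theta\in\Theta,\ \sigma>0}\mathrm E[(\tilde R-R)^2]\le\frac{\delta}{\delta+8}\,V.$$

## 4. Lower bound for all estimators

We now consider sequences of designs, under one more condition:

**(C2)** For a fixed $\Lambda\ge1$, we have $2\le n_i\le\Lambda n_j$ for all $i,j\ge2$.

The control size $n_1\ge1$ is unrestricted.

**Theorem 4.1.** For a sequence of designs satisfying (C1) and (C2), the following are equivalent:

(1) $\mathrm{TO}C_p$ is asymptotically minimax, that is, $M/V\to1$.

(2) $\delta\to\infty$.

(3) $w\log(1+k/w)\to\infty$.

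**Theorem 4.2.** Assume (C1), (C2), $\delta\to\infty$ and $w/k\to0$. Then

$$M=(12+o(1))\,\delta,\qquad V=(12+o(1))\,\delta.$$

At equal means, the variance of $\mathrm{TO}C_p$ is at most $(4+o(1))\delta$. If in addition $n_2=\dots=n_k$, then

$$M=(24+o(1))\,w\log(k/w).$$

The condition $w/k\to0$ is equivalent to $n_1/N\to0$. Both theorems are proved in Appendices 2–4.

**Remark 4.1.** The constant 12 has the following informal explanation in a balanced design. Let $t\approx\sqrt{2\log k}$. The priors in the proof place a small cluster of treatments close to the control, and a large cluster about $t$ standard errors above it. Most pooled treatments come from the lower tail of the large cluster, and each has a residual of about $1/t$ standard errors.

The residuals sum to zero. Hence a unit change in the total residual of the control and the small cluster changes $K$ by about $t$. This total has variance $1+2$, where 1 comes from the control and 2 from the small cluster. The penalty $2K$ therefore has variance about $12t^2$. No estimator can subtract the noise of the small cluster, because the large cluster hides all of it except its tail.

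**Remark 4.2.** The bound $(4+o(1))\delta$ at equal means also follows from the variance bound for conic intrinsic volumes of McCoy and Tropp (2014). We include it to show that a calculation at equal means misses the worst case by a factor of at least three.

## 5. Examples

For the balanced design with $k=4$, Table 5.3 of Inatsu (2016) gives $R\approx N+2.91$ at equal means, so $\delta\approx1.09$. By Theorem 3.1, the maximum mean squared error of $\tilde R$ is at most about 12% of that of $\mathrm{TO}C_p$.

Table 5.1 lists the conclusions when $k\to\infty$ and $n_2=\dots=n_k\ge2$.

Table 5.1 Optimality of $\mathrm{TO}C_p$ for several control sizes

| $w=n_1/n_2$ | Asymptotically minimax | Minimax error $M$ |
|---|---|---|
| $O(1/\log k)$ | no | $\limsup M/V<1$ |
| $1$ | yes | $(24+o(1))\log k$ |
| $\sim\sqrt k$ | yes | $(12+o(1))\sqrt k\log k$ |
| at least of order $k$ | yes | of order $k$ |

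The order in the last row follows from Lemmas A and H. In the balanced case the convergence is necessarily slow, since Theorem 3.1 gives $1-M/V\ge(4+o(1))/\log k$.

## 6. Conclusion

Under (C1) and (C2), giving up unbiasedness brings no first-order gain in maximum mean squared error exactly when $\delta\to\infty$. If also $n_1/N\to0$, the best attainable error is asymptotically $12\delta$. These results concern the worst case over the ordered model. They do not exclude gains at particular parameter values.

## Appendix 1: Proof of Lemma 2.1

Use the inner product $\langle\boldsymbol x,\boldsymbol y\rangle=\sum_{j=1}^kw_jx_jy_j$, and let $\mathcal C=\{\boldsymbol x\mid x_j\le x_1\text{ for all }j\}$. Put $\boldsymbol e=\boldsymbol Y-\boldsymbol\mu$. Let $\boldsymbol r$ and $\boldsymbol r_0$ be the residuals from projecting $\boldsymbol Y$ and $\boldsymbol e$ onto $\mathcal C$. Put $T_0=\langle\boldsymbol r_0,\boldsymbol r_0\rangle$ and $D=\langle\boldsymbol e,\boldsymbol r\rangle$.

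We have $\langle\boldsymbol Y,\boldsymbol r\rangle=\langle\boldsymbol r,\boldsymbol r\rangle=T$, and $\langle\boldsymbol x,\boldsymbol r\rangle\le0$ for $\boldsymbol x\in\mathcal C$. Taking $\boldsymbol x=\boldsymbol\mu$ and $\boldsymbol x=\boldsymbol e-\boldsymbol r_0$ gives $T\le D\le\sqrt{TT_0}$. Hence

$$0\le T\le D\le T_0,\qquad 0\le 2D-T\le T_0.$$

For a set $J\ni1$, let $E_J$ be the event $\{j\mid\hat\theta_j=\hat\theta_1\}=J$. Equation (E.15) of Inatsu (2016) states that $\mathrm E[D1_{E_J}]=(\#J-1)\mathrm P(E_J)$. Thus $\mathrm E[D\mid K]=K$.

At equal means $D=T=T_0$, so $\mathrm E[T_0]=\delta$. Since $N+k-R=\mathrm E[2D-T]$, we obtain (1).

Jensen's inequality gives $\|K\|_4\le\|D\|_4\le\|T_0\|_4$. The variable $\sqrt{T_0}$ is a 1-Lipschitz function of a standard normal vector, so Gaussian concentration gives (2).

At equal means, $T$ given $K$ has the distribution $\chi^2_K$ (Robertson *et al.*, 1988, Section 2.3). Hence $\mathrm{Var}[T-2K]\ge\mathrm E[2K]=2\delta$, and (3) follows from (2.2). □

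## Appendix 2: Technical lemmas

From now on we assume (C1) and (C2), so that $\Lambda^{-1}\le w_j\le\Lambda$ for $j\ge2$. Constants may depend on $\Lambda$. The symbol $\asymp$ means that a ratio is bounded above and below by positive constants.

Let $Z$ be standard normal with density $\phi$, and put $\psi_m(u)=\mathrm E[(Z-u)^m1_{\{Z>u\}}]$. We use the standard relations

$$\psi_0(u)=u\psi_1(u)+\psi_2(u),\qquad \psi_m(u)\sim m!\,\phi(u)/u^{m+1}\quad(u\to\infty).\tag{A.1}$$

For $u,y\ge0$ we also have

$$\psi_m(u+y)\le e^{-uy-y^2/2}\psi_m(u),\qquad \psi_{m+1}(u)\le(m+1)\min(u^{-1},2)\,\psi_m(u).\tag{A.2}$$

The first inequality follows from $\psi_m(u)=\int_0^\infty v^m\phi(u+v)dv$. Integrating it in $y$ gives the second.

Define $t>0$, $d$ and $\tau$ by

$$wt=\sum a_j\psi_1(a_jt),\qquad d=\sum\psi_0(a_jt),\qquad\tau=1+t.$$

Call a sequence of designs *sparse* if $w/k\to0$, and *dense* if $k=O(w)$. Every sequence has a subsequence of one of these types. All sequences in the lemmas below are assumed to be sparse or dense.

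**Lemma A.**

(1) $wt^2\le d\le wt^2+2\Lambda w$, $\ d\le k-1\le\nu$, and $\delta\le d+1$.

(2) For a sparse sequence, $t\to\infty$, $d\sim wt^2$, $d=o(k)$ and $t^2\asymp\log(k/w)$. If $n_2=\dots=n_k$, then $t^2\sim2\log(k/w)$.

(3) For a dense sequence, $t=O(k/w)$ and $d\asymp k$.

In both cases, $d\asymp w\log(1+k/w)$.

*Proof.* By (A.1), $d=wt^2+\sum\psi_2(a_jt)$. By (A.2), the last sum is at most $2\Lambda w$. The bound $\nu\ge k-1$ follows from (C2). When $\boldsymbol\mu=\boldsymbol0$ and $\sigma=1$, we have $\delta=\mathrm E[T]\le\mathrm E[\hat H(t)]=d+1$. This proves (1). The other statements follow from (1), (A.1) and

$$\Lambda^{-1/2}\psi_1(\Lambda^{1/2}t)\le\frac{wt}{k-1}\le\Lambda^{1/2}\psi_1(\Lambda^{-1/2}t).\qquad\square$$

To treat fixed parameters and priors together, we use the following *gap model*:

$$Y_1=Z_1/\sqrt w,\qquad Y_j=Z_j/a_j-g_j\quad(j\ge2).$$

Here the $Z_j$ are standard normal, the gaps $g_j\ge0$ may be random, and all these variables are independent. Constant gaps give every parameter value, up to location and scale. Put $u_j(x)=a_j(x+g_j)$, and define

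$$\hat A(x)=\sum1_{\{Y_j>x\}},\qquad \hat W(x)=w+\sum w_j1_{\{Y_j>x\}},$$

$$\hat F(x)=\sum w_j(Y_j-x)_+,\qquad \hat G(x)=\hat F(x)-w(x-Y_1).$$

Then $\hat H'=-2\hat G$, $\hat G'=-\hat W$ almost everywhere, $\hat G(\hat b)=0$ and $K=\hat A(\hat b)$. Let $A,W,F,G$ be the expectations of these four functions, and put

$$f(x)=-A'(x)=\sum a_j\mathrm E[\phi(u_j(x))],\qquad Q(x)=\sum w_j\mathrm E[\psi_2(u_j(x))].$$

Note that $F(x)=\sum a_j\mathrm E[\psi_1(u_j(x))]$ and $\mathrm{Var}[\hat F(x)]\le Q(x)$. Let $b$ be the zero of $G$. Then $F(b)=wb$ and $0<b\le t$. Finally, put $s=f(b)/W(b)$.

**Lemma B.** The following hold uniformly over gap models.

(1) $0\le f(x)\le tW(x)$ for all $x$. In particular, $0\le s\le t$. If all gaps are zero, then $b=s=t$.

(2) $Q(x)\le2F(x)/x$ for $x>0$. In particular, $Q(b)\le2w$.

(3) $wb^2\le A(b)=O(d)$. For a sparse sequence, $A(b)\le wtb+o(d)$.

(4) $|f'(x)|\le C\tau^2W(x)$ for $x\ge-1$.

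*Proof.* For every $u$,

$$\phi(u)-a_jt\,\psi_0(u)=\mathrm E[(Z-a_jt)1_{\{Z>u\}}]\le\psi_1(a_jt),$$

with equality at $u=a_jt$. Put $u=u_j(x)$, multiply by $a_j$, take expectations and sum. This gives $f-t(W-w)\le wt$, and (1) follows.

Statement (2) follows from (A.2), because $u_j(x)\ge a_jx$.

The lower bound in (3) follows from $\psi_0(u)\ge u\psi_1(u)$. For a dense sequence, $A(b)\le k=O(d)$. For a sparse sequence, apply (A.1) when $b+g_j\le t+1$, and the first inequality of (A.2) otherwise. This gives

$$A(b)\le(t+1)wb+\Lambda Q(b)+e^{-t/\Lambda}d=wtb+o(d).$$

For (4), write $u_j=u_j(x)$, so that $|f'(x)|\le\sum w_j\mathrm E[|u_j|\phi(u_j)]$. If $u_j\le a_jt+1$, then $|u_j|\le C\tau$, and hence $|u_j|\phi(u_j)\le C\tau^2\psi_0(u_j)$. Otherwise,

$$u_j\phi(u_j)\le(a_jt+1)\phi(a_jt+1)\le C\tau\psi_1(a_jt).$$

Summing gives $|f'|\le C\tau^2(W-w)+C\tau wt$. □

Suppose now that $d\to\infty$, and put $\ell=d^{1/100}$. We say that an event holds *with overwhelming probability* (w.o.p.) if its complement has probability $O(d^{-m})$ for every $m$. If a variable has $L^4$ norm at most a power of $d$, its restriction to such a complement is $o(1)$ in $L^2$. This applies to $T$ and $K$, by Lemma 2.1 (2) used conditionally on the gaps.

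**Lemma C.** Let $x_0$ be non-random. W.o.p., for all $x$,

$$|\hat A(x)-\hat A(x_0)-A(x)+A(x_0)|\le C\{\ell+|A(x)-A(x_0)|\}^{2/3},$$

$$|\hat W(x)-W(x)|\le C\{\ell+A(x)\}^{2/3}.$$

*Proof.* Consider $x=\pm\infty$ and the points at which $i=|A(x)-A(x_0)|$ is an integer. At each of them, Bernstein's inequality shows that the deviation exceeds $(\ell+i)^{2/3}$ with probability at most $2\exp\{-(\ell+i)^{1/3}/C\}$. The sum of these probabilities is $O(d^{-m})$ for every $m$. By monotonicity, the points in between add only $O(1)$ to the deviation. The second bound is proved in the same way, with $x_0=\infty$ and the bounded weights $w_j$. □

Next we linearize the criterion. Define

$$U_j=a_j(Y_j-b)_+,\qquad h_j=U_j^2+2sa_jU_j-2\cdot1_{\{U_j>0\}},$$

$$L=2w(s-b)Y_1+\sum(h_j-\mathrm E[h_j]),\qquad \bar T=\mathrm E[\hat H(b)]=wb^2+1+\sum\mathrm E[U_j^2].$$

**Lemma D.** Suppose that $d\to\infty$ and $1+b\asymp\tau$. Then $\bar T$, $w(s-b)^2$ and $\sum\mathrm E[h_j^2]$ are $O(d)$, and

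$$\|T-2K-\{\bar T-2A(b)\}-L\|_2=o(\sqrt d),\qquad\|T-\bar T\|_2=O(\sqrt d).$$

*Proof.* By (A.1), (A.2) and Lemma B, for each $m\ge2$,

$$\sum\mathrm E[U_j^m]\le C_m\tau^{2-m}\sum\mathrm E[U_j^2],\qquad\sum\mathrm E[U_j^2]\le\min\{2\Lambda w,A(b)\}.\tag{D.1}$$

Together with $wt^2\le d$, this gives the three $O(d)$ bounds and $\mathrm{Var}[\hat H(b)]=O(d)$.

Put $\xi=\hat G(b)$, which has mean zero. Since $w\tau^2\ge d/C\to\infty$, Rosenthal's inequality and (D.1) give $\|\xi\|_m=O(\sqrt w)$ for every $m$. Hence $|\xi|\le\ell\sqrt w$ w.o.p. We work on this event and on the event of Lemma C with $x_0=b$.

Put $W_0=W(b)$ and $\rho=2\ell\sqrt w/W_0$. Lemma B (3) gives $W_0\ge w\tau^2/C$, so $d=O(W_0)$ and $\tau\rho=O(\ell/\sqrt d)$. Also $|W'|\le\Lambda f\le\Lambda tW$ and $A\le\Lambda W$. Therefore, uniformly for $|x-b|\le\rho$,

$$W(x)=W_0\{1+O(\ell/\sqrt d)\},\qquad\hat W(x)=W_0\{1+O(d^{-1/3})\}.$$

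It follows that $\hat G$ changes sign on this interval, and that

$$\hat b-b=\frac{\xi}{W_0}\{1+O(d^{-1/3})\}.$$

By convexity, $0\le\hat H(b)-T\le2|\xi|\rho=O(\ell^2)$. By Taylor's formula and Lemma B (4),

$$A(\hat b)-A(b)=-s\xi+O(\ell d^{1/6})+O(\tau^2W_0\rho^2)=-s\xi+O(\ell d^{1/6}).$$

This quantity is $O(\ell\sqrt d)$, so Lemma C gives $K=\hat A(b)-s\xi+O(\ell d^{1/3})$.

By Rosenthal's inequality, $\hat H(b)$, $\hat A(b)$ and $s\xi$ have $L^4$ norms $O(d)$. Thus the exceptional event is negligible, and

$$\|T-\hat H(b)\|_2+\|K-\hat A(b)+s\xi\|_2=o(\sqrt d).$$

The lemma now follows from the identity

$$\hat H(b)-2\hat A(b)+2s\xi=\bar T-2A(b)+L+(wY_1^2-1).\qquad\square$$

For zero gaps we have $b=t$ and $\bar T=d+1$. Hence Lemma D also gives

$$\delta\sim d\quad\text{whenever }d\to\infty.\tag{D.2}$$

## Appendix 3: Upper bound for the variance

**Lemma E.** For a sparse sequence with $d\to\infty$, we have $V\le(12+o(1))d$. At equal means, the variance is at most $(4+o(1))d$.

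*Proof.* The last term of (2.2) is $O(d^2/k)=o(d)$, uniformly in the parameters. It suffices to bound $\mathrm{Var}[T-2K]$ along any sequence of constant gaps for which $b/t$ converges.

*Case 1: $\lim b/t>0$.* Lemma D applies. By (D.1), $\sum\mathrm E[U_j^4]=O(w)=o(d)$. Hence, by Lemma B,

$$\begin{aligned}\mathrm{Var}[L]&\le4w(s-b)^2+4\{s^2Q(b)-2sF(b)+A(b)\}+o(d)\\&\le4w(3s^2-4sb+b^2+tb)+o(d).\end{aligned}$$

The last bracket is convex in $s\in[0,t]$. Its values at the endpoints are $b^2+tb$ and $3t^2-3tb+b^2$, and both are at most $3t^2$. This gives the bound $(12+o(1))d$. At equal means $b=s=t$, and the bracket equals $t^2$.

*Case 2: $b/t\to0$.* Here $\mathrm E[T]\le\mathrm E[\hat H(b)]\le wb^2+1+2\Lambda w=o(d)$. Since $\sqrt T$ is 1-Lipschitz in $(Z_1,\dots,Z_k)$, the Gaussian Poincaré inequality gives $\mathrm{Var}[T]\le4\mathrm E[T]=o(d)$. It remains to prove that $\mathrm{Var}[K]\le(3+o(1))d$.

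Define $x_1$ by $A(x_1)=\ell$, and put

$$x_0=\min(b,x_1),\qquad\hat x=\min(\hat b,x_1),\qquad\zeta=|\hat G(\hat x)-\hat G(x_0)|.$$

By Lemmas B (1) and C, w.o.p. $f\le tW\le(1+o(1))t\hat W$ on $(-\infty,x_1]$. Integrating between $x_0$ and $\hat x$ gives

$$|A(\hat b)-A(x_0)|\le\ell+(1+o(1))t\zeta.$$

Since $(\ell+y)^{2/3}\le\ell^{-1/3}(\ell+y)$ for $y\ge0$, Lemma C then gives, w.o.p.,

$$|K-\hat A(x_0)|\le(1+o(1))(2\ell+t\zeta).$$

Moreover, $\mathrm{Var}[\hat A(x_0)]\le A(x_0)=\max\{A(b),\ell\}=o(d)$ by Lemma B (3), and $\|\hat A(x_0)\|_4=O(d)$. Since $wt^2\le d$, it is enough to show that $\mathrm E[\zeta^2]\le3w$.

If $b\le x_1$, then $\hat x$ lies between $b$ and $\hat b$. Hence $\zeta\le|\hat G(b)|$, and $\mathrm E[\zeta^2]\le w+Q(b)\le3w$.

If $x_1<b$, then $\zeta$ is the negative part of $\hat G(x_1)$. For $x_1\le0$ we have $\hat G(x_1)\ge wY_1$, so $\mathrm E[\zeta^2]\le w$. For $0<x_1<b$, put $\lambda=wx_1/F(x_1)<1$. Then

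$$\hat G(x_1)\ge wY_1+\lambda\hat F(x_1)-wx_1.$$

The right side has mean zero. By Lemma B (2), its variance is at most $w+2\lambda^2F(x_1)/x_1\le3w$. □

## Appendix 4: Lower bound and proofs of Theorems 4.1 and 4.2

We use the following case of the Hájek–Le Cam theorem (van der Vaart and Wellner, 1996, Theorem 3.11.5). Suppose that a sequence of families $\{P_\eta\mid\eta\in\mathbb R\}$ satisfies, for each $\eta$,

$$\log(dP_\eta/dP_0)=\eta\Delta-\eta^2\iota/2+o_{P_0}(1),$$

where $\iota>0$ and $\Delta$ converges in law to $N(0,\iota)$ under $P_0$. Then, for any statistics $\Psi$, any $v\in\mathbb R$ and any $\kappa>0$,

$$\sup_{E\subset\mathbb R\text{ finite}}\ \liminf\ \max_{\eta\in E}\mathrm E_\eta[\min\{(\Psi-v\eta)^2,\kappa^2\}]\ge\mathrm E[\min\{v^2Z^2/\iota,\kappa^2\}].\tag{F.1}$$

Given a gap model and functions $\omega_j=\omega_j(g_j)$, put $q_j=\mathrm E[\omega_j\mid Y_j]-\mathrm E[\omega_j]$ and

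$$B=4w(s-b)^2+\frac{2\bar T^2}{\nu},\qquad\Gamma=\sum\mathrm E[q_jh_j]=\sum\mathrm{Cov}[\omega_j,h_j],$$

$$I=\sum\mathrm E[q_j^2],\qquad J=\sum\mathrm{Var}\big[\mathrm E[h_j\mid g_j]\big].$$

**Lemma F.** Assume the conditions of Lemma D. Suppose that the $\omega_j$ are uniformly bounded and that $B+I\asymp d$. Suppose also that all $g_j\ge\gamma$, for numbers $\gamma$ with $\liminf\gamma>0$ and $w\gamma^2\to\infty$. Then

$$\sqrt M\ge\frac{|B+\Gamma|}{\sqrt{B+I}}-\sqrt J-o(\sqrt d).$$

*Proof.* We may assume $\mathrm E[\omega_j]=0$. By Lemma D, $B$, $\Gamma$ and $J$ are $O(d)$. Passing to a subsequence, assume that $(B+I)/d\to\iota>0$, that $(B+\Gamma)/d\to v$, and that $J/d$ and $M/d$ have limits. By sufficiency, we need only consider estimators based on $(\boldsymbol Y,S)$.

First, we construct the priors. Fix $\eta\in\mathbb R$ and put $x=\eta/\sqrt d$. Take the variance to be

$$\sigma_\eta^2=(1-k^{-1/3})(1-2x\bar T/\nu).$$

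Since $x\bar T/\nu=O(\nu^{-1/2})=O(k^{-1/2})$, we have $1-\sigma_\eta^2\sim k^{-1/3}$. Draw each $g_j$ independently, with density $1+x\omega_j$ relative to its original law. With new independent standard normal variables $Z_j'$, set

$$\mu_1=2(s-b)x+\sqrt{1-\sigma_\eta^2}\,\frac{Z_1'}{\sqrt w},\qquad\mu_j=-g_j+\sqrt{1-\sigma_\eta^2}\,\frac{Z_j'}{a_j}.$$

Then $\mu_1=O_P(w^{-1/2})=o_P(\gamma)$, and $\max_{j\ge2}\mu_j\le-\gamma+O_P(k^{-1/6}\sqrt{\log k})$. Hence the tree ordering holds with prior probability tending to one.

Next, let $P_\eta$ be the marginal law of $(\boldsymbol Y,S)$. Its components are independent. We have $Y_1\sim N(2(s-b)x,1/w)$ and $S\sim\sigma_\eta^2\chi_\nu^2$, and $Y_j$ has density $1+xq_j$ relative to its law in the gap model. The $q_j$ are uniformly bounded and $\nu\to\infty$. Taylor expansion and Lindeberg's theorem therefore give the hypothesis of (F.1), with

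$$\Delta=d^{-1/2}\Big\{2w(s-b)Y_1+\sum q_j-\frac{\bar T}{\nu}\Big(\frac S{\sigma_0^2}-\nu\Big)\Big\}.$$

The likelihood ratio of $\boldsymbol Y$ alone has second moment at most $\exp\{x^2(B+I)\}=O(1)$. By the Cauchy–Schwarz inequality, the two $L^2$ bounds of Lemma D remain true in $L^1(P_\eta)$.

We now expand the target. By (2.1),

$$R=N+k+\mathrm E_\eta[T-2K\mid\boldsymbol\mu]+(\sigma_\eta^{-2}-1)\mathrm E_\eta[T\mid\boldsymbol\mu].$$

Direct calculation gives

$$\mathrm E_\eta[L]=x\{4w(s-b)^2+\Gamma\},\qquad(\sigma_\eta^{-2}-\sigma_0^{-2})\bar T=2x\bar T^2/\nu+o(\sqrt d).$$

Put $R_0=N+k+\sigma_0^{-2}\bar T-2A(b)$ and $\Xi=\mathrm E_\eta[L\mid\boldsymbol\mu]-\mathrm E_\eta[L]$. Under the prior, we obtain

$$R=R_0+v\eta\sqrt d+\Xi+o_P(\sqrt d).\tag{F.2}$$

To bound $\Xi$, recall the following consequence of the Hermite expansion. If $Z$ and $Z'$ are jointly normal and standard, with correlation $r$, then $\mathrm{Var}[\mathrm E[h(Z)\mid Z']]\le r^2\mathrm{Var}[h(Z)]$. Apply this conditionally on $g_j$, with $r^2=1-\sigma_\eta^2$. Since $1+x\omega_j\le1+o(1)$,

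$$\mathrm E_\eta[\Xi^2]\le(1+o(1))\Big[J+(1-\sigma_\eta^2)\Big\{4w(s-b)^2+\sum\mathrm E[h_j^2]\Big\}\Big]=J+o(d).$$

Finally, let $\hat R$ have maximum mean squared error at most $M+1$, and put $\Psi=(\hat R-R_0)/\sqrt d$. The loss in (F.1) is bounded, so the prior mass outside the ordered model contributes $o(1)$. By (F.2) and Minkowski's inequality,

$$\big(\mathrm E_\eta[\min\{(\Psi-v\eta)^2,\kappa^2\}]\big)^{1/2}\le\sqrt{M/d}+\sqrt{J/d}+o(1).$$

Apply (F.1) and let $\kappa\to\infty$. □

The next lemma contains the construction described in Remark 4.1.

**Lemma G.** For a sparse sequence with $d\to\infty$, we have $M\ge(12-o(1))d$.

*Proof.* Fix $\varepsilon\in(0,1/10)$, and put

$$\beta_0=1,\quad\beta_1=\varepsilon+\varepsilon^2,\quad\beta_2=\varepsilon+2\varepsilon^2,\quad\beta_3=2,\qquad c_1=c_2=\frac{\varepsilon-\varepsilon^{3/2}}{\beta_1^{-2}+\beta_2^{-2}}.$$

Say that treatment $j$ has type $i$ if $g_j=(\beta_i-\varepsilon)t$. For $i=0,1,2$, give type $i$ the probability

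$$\pi_{ij}=c_i\,\frac{\phi(a_jt)}{\phi(\beta_ia_jt)},$$

and give the remaining probability to type 3. The number $c_0$ is chosen next. Note that $\pi_{1j}$ and $\pi_{2j}$ tend to zero uniformly in $j$.

The quantity $F(\varepsilon t)$ is affine in $c_0$. By (A.1), uniformly for $c_0\in[0,1/2]$,

$$F(\varepsilon t)=wt\{c_0+c_1\beta_1^{-2}+c_2\beta_2^{-2}+o(1)\}.$$

We can thus choose $c_0=\varepsilon^{3/2}+o(1)$ so that $b=\varepsilon t$ exactly. In the limits below, $c_0$ stands for $\varepsilon^{3/2}$.

Put $\Sigma=\sum a_j\phi(a_jt)$. Then $\Sigma/t\asymp d$ and $w=o(d)$. By (A.1),

$$f(b)\sim(c_0+c_1+c_2)\Sigma,\qquad W(b)\sim(c_0+c_1/\beta_1+c_2/\beta_2)\Sigma/t.$$

Hence $s/t$ converges to

$$s_\varepsilon=\frac{c_0+c_1+c_2}{c_0+c_1/\beta_1+c_2/\beta_2}>\varepsilon.$$

Since $\bar T^2/\nu=o(d)$, we get

$$B/d\to B_\varepsilon=4(s_\varepsilon-\varepsilon)^2.\tag{G.1}$$

Now put $v_j=tw_j(Y_j-b)$. For $i=0,1,2$, the joint density of type $i$ and $v_j=v$ is

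$$d_j\,c_i\exp\Big(-\beta_iv-\frac{v^2}{2w_jt^2}\Big),\qquad\text{where }d_j=\frac{\phi(a_jt)}{a_jt}\text{ and }\sum d_j\sim d.\tag{G.2}$$

In this variable,

$$h_j=\Big(\frac{v_j^2}{w_jt^2}+\frac{2s}{t}v_j-2\Big)1_{\{v_j>0\}}.$$

Let $\omega_j$ equal $4/\varepsilon^2$ on type 1, $-4/\varepsilon^2$ on type 2, and zero otherwise. We have $\max_j|\mathrm E[\omega_j]|\to0$ and $\sum\mathrm E|h_j|\le\sum\mathrm E[h_j^2]+A(b)=O(d)$. Therefore $\Gamma=\sum\mathrm E[\omega_jh_j]+o(d)$. By (G.2) and dominated convergence,

$$\Gamma/d\to\Gamma_\varepsilon=\frac{8c_1}{\varepsilon^2}\big\{s_\varepsilon(\beta_1^{-2}-\beta_2^{-2})-(\beta_1^{-1}-\beta_2^{-1})\big\}.\tag{G.3}$$

Next, we bound $I$. Put $z(v)=c_1(e^{-\beta_1v}+e^{-\beta_2v})$. Then

$$c_1|e^{-\beta_1v}-e^{-\beta_2v}|=z(v)\tanh(\varepsilon^2|v|/2)\le\varepsilon^2|v|z(v)/2.$$

Compute the second moment of $\mathrm E[\omega_j\mid Y_j]$ from (G.2). Omitting type 3 from the denominator and bounding the remaining Gaussian factor by one, we get

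$$\mathrm E[q_j^2]\le d_j\int_{-\infty}^\infty\frac{4v^2z(v)^2}{c_0e^{-v}+z(v)}\,dv.$$

For $v>0$, keep only $z(v)$ in the denominator. For $v<0$, keep only $c_0e^{-v}$, and use $z(v)\le2c_1e^{-\beta_2v}$. This is the step where type 0 hides types 1 and 2. We obtain

$$\limsup I/d\le I_\varepsilon=8c_1(\beta_1^{-3}+\beta_2^{-3})+\frac{32c_1^2}{c_0(1-2\beta_2)^3}.\tag{G.4}$$

Also, $\mathrm P(U_j>0\mid g_j)\le\psi_0(\varepsilon t/\sqrt\Lambda)\to0$. The Cauchy–Schwarz inequality therefore gives $J\le o(1)\sum\mathrm E[h_j^2]=o(d)$.

Lemma F applies with $\gamma=\varepsilon^2t$, because $w\gamma^2\sim\varepsilon^4d$. By (G.1), (G.3) and (G.4),

$$\liminf\frac Md\ge\frac{(B_\varepsilon+\Gamma_\varepsilon)^2}{B_\varepsilon+I_\varepsilon}.$$

Let $\varepsilon\to0$. Then $c_1\sim\varepsilon^3/2$ and $s_\varepsilon\to1$. Hence $B_\varepsilon\to4$, $\Gamma_\varepsilon\to8$ and $I_\varepsilon\to8$, and the right side tends to 12. □

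For dense sequences we use completeness of the normal family, as Zhang (2005) did for additive targets.

**Lemma H.** For a dense sequence with $d\to\infty$, we have $V\asymp d$ and $M/V\to1$.

*Proof.* Here $t$ is bounded, $d\asymp k$ and $w\to\infty$. Thus Lemma D applies to every sequence of gap models. Put $\mathcal V=B+\sum\mathrm{Var}[h_j]$, which is $O(d)$. For constant gaps, (2.2) and Lemma D give $\mathrm{Var}[\mathrm{TO}C_p]=\mathcal V+o(d)$. Choose constant gaps $g_j^0$ for which $\mathcal V=V+o(d)$. Since $V\ge2\delta\sim2d$, we have $V\asymp d$.

Fix a small $\varepsilon>0$. The constants in $O(\cdot)$ below do not depend on $\varepsilon$. Put

$$i_j=1+\lfloor\min(a_jg_j^0,1/\varepsilon)/\varepsilon\rfloor,$$

and replace $g_j^0$ by a random gap $g_j$ such that $a_jg_j$ is uniform on $[i_j\varepsilon,(i_j+1)\varepsilon]$.

On $[0,\infty)$, the functions $\phi,\psi_0,\dots,\psi_4$ are bounded, Lipschitz and $O(1/u)$. Hence the replacement changes their values at $u_j(x)$ by $O(\varepsilon)$, uniformly for $x\ge0$. Since $G'\le-w$, it changes $b$ by $O(\varepsilon k/w)$. It therefore changes $f(b)$ and $W(b)$ by $O(\varepsilon k)$, and $s$ by $O(\varepsilon k/w)$. Because $b,s\le t=O(k/w)$, it changes $w(s-b)^2$, $\bar T$ and $\sum\mathrm{Var}[h_j]$ by $O(\varepsilon k)$. Thus, in the new gap model,

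$$\mathcal V=V+O(\varepsilon d)+o(d).$$

Moreover, $\mathrm E[h_j\mid g_j]$ is a uniformly Lipschitz function of $g_j\ge0$, so $J=O(\varepsilon^2d)$.

The law of $a_jY_j$ depends only on $i_j$, which takes a bounded number of values. For each such law, the functions $\mathrm E[\omega(a_jg_j)\mid a_jY_j]$ with bounded $\omega$ are dense in $L^2$. Indeed, a function orthogonal to all of them has mean zero under $N(-y,1)$ for almost every $y$ in an interval. It then vanishes by completeness.

As a function of $a_jY_j$, the variable $h_j$ depends continuously in $L^2$ on the bounded pair $(a_jb,a_js)$. It therefore stays in a compact subset of $L^2$. Consequently we can choose the $\omega_j$, from a fixed finite list of bounded functions of $a_jg_j$, so that

$$\|q_j-(h_j-\mathrm E[h_j])\|_2\le\varepsilon\qquad(j\ge2).$$

Both $B+\Gamma$ and $B+I$ then equal $V+O(\varepsilon d)+o(d)$. Lemma F, with $\gamma=\varepsilon/\sqrt\Lambda$, gives

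$$\sqrt M\ge\sqrt V-O(\varepsilon\sqrt d)-o(\sqrt d).$$

Letting $\varepsilon\to0$ completes the proof. □

*Proof of Theorem 4.1.* By Lemma A and (D.2), each of (2) and (3) is equivalent to $d\to\infty$. Theorem 3.1 shows that (1) implies (2). Conversely, suppose that $d\to\infty$. Every subsequence has a further subsequence that is sparse or dense. Along it $M/V\to1$, by Lemmas E and G in the sparse case and by Lemma H in the dense case. □

*Proof of Theorem 4.2.* The sequence is sparse, and $d\sim\delta\to\infty$. Lemmas E and G give

$$(12-o(1))d\le M\le V\le(12+o(1))d.$$

Lemma E also gives the bound at equal means. The last formula follows from Lemma A (2). □
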